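# When Language Identification Requires Identifying the Text

Claude

*Autonomous unpublished manuscript*

Gold (1967) considered three kinds of text, in which the $t$th sentence is an arbitrary, a recursive, or a primitive recursive function of $t$. From the first two kinds the regular languages cannot be identified in the limit. From the third, all recursively enumerable languages can, because the learner can find a program for the text itself. The question asked here is what happens when some other class of functions replaces these three. Is there one which reveals the regular languages without revealing everything? The only requirement is that a function primitive recursive in an allowed text be allowed as well.

The answer is no, even for learners who toss coins. Let $n$ be the least number of algorithms which, between them, identify programs for all the allowed texts. The best probability of success that a learner can guarantee is exactly $1/n$ for the regular languages, for the recursively enumerable languages, and for every class between. Every value of $n$ occurs.

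If allowed texts may also be combined with one another, as in Gold's three models, then the probability is 0 or 1. It is 1 exactly when Gold's own method, a search through an effective list of texts, applies.

## 1. MOTIVATION: TO EXPLAIN AN ANOMALY

Gold arranged classes of languages in a table, from the finite up to the recursively enumerable (r.e.), and drew for each learnability model the line below which identification is possible. For arbitrary text and recursive text the line lies just above the finite languages. For primitive recursive text, with generators as names, it lies at the very top. He called this model anomalous.

The anomalous learner ignores the structure of the language. It runs through the primitive recursive functions until one matches the text, and offers that function as its grammar. This is far more than was asked. A listener who wanted only a grammar ends up able to predict every sentence the speaker will utter.

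One would expect a milder restriction on the speaker to suffice for a modest goal, such as the regular languages, while leaving the text unpredictable. The line would then fall in the middle of the table, as it does for an informant. Blum and Blum (1975) showed that recursive text gives no advantage over arbitrary text, and Case (1999) extended this to learners who may vacillate among finitely many grammars. These results each concern a single restriction. Here the whole range of computational restrictions is considered at once.

## 2. TEXT PRESENTATION MODELS

Some terms from recursion theory are explained in Appendix II. Strings are coded by natural numbers, and a *language* is a nonempty r.e. set. A *text* for $L$ is a total function $T$ with range $L$. Its first $t$ values are denoted $T|t$.

ALLOWED TEXTS. A nonempty class $\mathcal T$ of total functions will be called *closed* if every function primitive recursive in one of its members is a member. It is *jointly closed* if every function primitive recursive in finitely many members is a member. A *$\mathcal T$-text* is a text belonging to $\mathcal T$.

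Closure says that a speaker who mechanically reworks an allowed text is also allowed. Gold's three classes are jointly closed. Every closed class contains the primitive recursive functions, and hence a text for every language. It need not be countable.

A class of functions is *enumerable* if it is contained in a uniformly recursive sequence of total functions. The *team number* $n(\mathcal T)$ is the least number of algorithms such that each member of $\mathcal T$ is identified, as a function, by at least one of them. It is $\infty$ if no finite number suffices, and then $1/n(\mathcal T)$ means 0. In particular it is $\infty$ if $\mathcal T$ has a nonrecursive member.

NAMING RELATION. Let $W_g$ be the range of the function computed by machine $g$. If $W_g=L$, then $g$ is a *generator* for $L$. A machine which decides membership in $L$ is a *tester* for $L$. Generators are meant unless testers are mentioned.

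LEARNABILITY. A learner is an algorithm which reads the text and emits guesses. It may toss fair coins, on which the text does not depend. It *identifies* $L$ if its guesses converge to one name of $L$. For a class $C$ of languages, let $p(C,\mathcal T)$ be the supremum of those $q$ for which some learner identifies every $L\in C$, from every $\mathcal T$-text for $L$, with probability at least $q$.

A much weaker demand will also be used. The learner *covers* $L$ if it makes only finitely many different guesses and at least one of them is a name of $L$.

## 3. IDENTIFICATION RESULTS

Table I gives the best probability for each of Gold's classes of languages and every closed class of texts. Each value is attained, and none increases if covering replaces identification. The proofs are in Appendix I, and the idea behind them is described in Section 5.

**TABLE I**

BEST PROBABILITY OF IDENTIFICATION FROM A CLOSED CLASS WITH TEAM NUMBER $n$

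| Class of languages | Generators | Testers |
|---|---|---|
| Recursively enumerable, recursive, primitive recursive | $1/n$ | 0 |
| Context-sensitive, context-free, regular | $1/n$ | 0 |
| All finite languages and one infinite regular language | $\max(1/n,\,1/2)$ | $1/2$ |
| Finite | 1 | 1 |

Four further statements complete the answer.

1. Without coins, the dividing line for generators is at the top if $\mathcal T$ is enumerable and at the bottom otherwise (Theorems I.3 and I.6).
2. For jointly closed classes the team number is 1 or $\infty$. Thus any positive guarantee for the regular languages forces $\mathcal T$ to be enumerable (Theorem I.6).
3. For classes which are merely closed, every team number occurs (Theorem I.7).
4. If $\mathcal T$ is not enumerable, it is of no help to a deterministic learner on any uniformly recursive family with decidable inclusion. This includes every effectively listed family of finite automata (Theorem I.8).

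The table comes from a formula for a generalization of superfinite classes. Let $A_1,\dots,A_k$ be disjoint infinite r.e. sets. The *tower of height $k$* on these sets consists of the nonempty languages

$$F\cup A_{r+1}\cup\dots\cup A_k,\qquad 0\le r\le k,\quad F\subseteq A_1\cup\dots\cup A_r\ \text{ finite}.$$

Every superfinite class contains a tower of height 1. The regular languages contain towers of every height, obtained by sorting strings according to their length modulo $k$. For a tower $C$ of height $k$ it will be shown that

$$p(C,\mathcal T)=\max\left\{\frac1{k+1},\ \frac1{n(\mathcal T)}\right\}.$$

The first term is what can be achieved from arbitrary text. The second is what can be achieved by identifying the text. No combination of the two methods improves on the better of them.

## 4. IMPLICATIONS OF THE RESULTS

*To the Study of Child Learning.* One of Gold's proposed explanations for the success of children was a restriction on the texts which can occur. Suppose this restriction concerns only the computing power of the speaker, so that the allowed texts are closed. Then a child able to learn all regular languages could be converted into a device which learns the speaker's entire output. A restriction which helps without this consequence must violate closure, as presentation in order of length does. Other successful models use independent sampling from a known family of distributions (Angluin, 1988) or annotated sentences (Charikar, Kleinberg, and Pabbaraju, 2026).

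*To the Identification of Functions.* The closest earlier work is that of Ott and Stephan (2002) on hyperrobust learning. They proved that a closed class of functions identified by one algorithm is enumerable, which confirms a form of a conjecture of Bārzdiņš. They also showed that this fails for teams. The present results go further in two ways. The learner here need not identify any function: it is asked only for a finite list containing a generator for a regular range. And for jointly closed classes the conclusion of enumerability is restored for teams of every size, and for every positive guaranteed probability.

*To Probabilistic Learning.* Pitt (1989) showed that the critical probabilities for identifying functions are $1,1/2,1/3,\dots$. For languages and arbitrary text the pattern is more complicated (Jain and Sharma, 1996). Nested obstructions, of which towers are an instance, govern identification by lists from arbitrary text (Charikar, Pabbaraju, and Tewari, 2025). Table I shows that Pitt's values are exactly the positive values which appear when the languages are held fixed and the class of texts is varied.

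## 5. HOW A TEXT CAN QUESTION A GRAMMAR

A regular language carries only finitely much information, so it may seem that a name for it can tell nothing about a complicated function $f$. The information is obtained from the order in which a generator produces its output.

Reserve a string, called a marker, for each statement "$f(x)=y$." The text presents the true marker for $x=0$ and waits. If it waits forever, the language contains this marker and none of its rivals, so a correct generator must produce it. When the learner's generator does so, the text presents the true marker for $x=1$, and so on. A single generator which keeps pace forever computes $f$.

The learner can escape by making new guesses. Each time it does, the text starts again with fresh markers and begins to fill in the old ones, true and false alike. If this happens infinitely often, the language is a fixed regular set, and the learner has failed to converge on it.

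A learner with coins can keep its guess on some runs and change it on others. The text therefore plays $k$ games at once, and the $\ell$th game starts again when the probability of having made no new guess falls below $\ell/(k+1)$. These thresholds are borrowed from Pitt (1989).

## 6. LIMITS OF THE RESULTS

The requirement of finitely many different guesses cannot be dropped. Case and Jain (2001) showed that, for every uniformly recursive family, a learner given recursive text can eventually produce only correct generators, provided it may change them forever.

Nor does a closed class with infinite team number have to be equivalent to arbitrary text. It can help with classes of languages outside Gold's table.

THEOREM 6.1. *There is a jointly closed $\mathcal T$ with $n(\mathcal T)=\infty$ such that the class of graphs of total recursive functions IS identifiable from $\mathcal T$-text.*

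This class is not identifiable from recursive text, since the recursive time functions are not identifiable (Gold, 1967, Section 5).

PROOF. Let $\mathcal T$ consist of the functions primitive recursive in a 1-generic sequence $A$. Since $A$ is not recursive, $n(\mathcal T)=\infty$.

For a primitive recursive operator $\Phi$ and a binary string $\rho$, let $V(\Phi,\rho)$ be the union of the ranges of $\Phi^X$ over all binary $X$ extending $\rho$. These sets are uniformly r.e. The learner discards a pair when $V(\Phi,\rho)$ is found not to be single-valued, or when the data are found not to begin any such $\Phi^X$. The latter test is effective by compactness. It guesses $V(\Phi,\rho)$ for the first pair not yet discarded. For a pair which is never discarded, this set is single-valued and contains the presented graph, so it equals that graph.

Such a pair exists. Let the text be $\Phi^A$. The strings $\tau$ on which $\Phi$, consulting only $\tau$, produces a value outside the graph form an r.e. set. No initial segment of $A$ belongs to it. By genericity some initial segment $\rho$ has no extension in it, and $(\Phi,\rho)$ is never discarded. Q.E.D.

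Whether decidability of inclusion can be omitted from Theorem I.8 is left open.

## APPENDIX I

### PROOFS OF THE IDENTIFICATION RESULTS

Any learner can be replaced by one which, at time $t$, performs $t$ steps of the original computation and repeats the last guess emitted, or 0 if there is none. Every run which identified or covered a language still does so. It will therefore be assumed that the guess at time $t$ is a primitive recursive function of $T|t$ and the first $t$ coins. The same convention applies to learners of functions.

Fix a learner $G$ and a tower $C$ on $A_1,\dots,A_k$. Call a guess *new* if it differs from all earlier guesses in the same run. For a text $T$, define:

- $\Gamma(t)$, the finite set of guesses which $G$ can make at times $\le t$, over all outcomes of the coins;
- $m(t,s)$, the probability that no guess at times $t+1,\dots,s$ is new.

These are obtained primitive recursively from $T|t$ and $T|s$, respectively. As $s$ grows, $m(t,s)$ decreases to a limit $m(t)$. As $t$ grows, $m(t)$ increases to the probability $c$ that $G$ makes only finitely many different guesses.

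Let $a_\ell$ be a one-to-one recursive enumeration of $A_\ell$. Use a one-to-one primitive recursive coding of triples in which the code exceeds each entry. Define a partial recursive function $\psi_{\ell,t,g}$ as follows: on input $x$, search in a fixed order for a $y$ such that $a_\ell(\langle t,x,y\rangle)\in W_g$, and return the first one found.

THE CONSTRUCTION. Given total functions $f_1,\dots,f_k$, a text $T$ is built in stages, with $T|s$ known at the beginning of stage $s$. Elements $a_\ell(i)$ are *released* into the language, a release being recorded by the pair $(\ell,i)$. Each *level* $\ell=1,\dots,k$ has a start $t_\ell$ and a position $x_\ell$.

- To *restart* level $\ell$ at stage $s$, put $t_\ell=s$ and $x_\ell=0$. Release $a_\ell(0),\dots,a_\ell(s)$ and $a_\ell(\langle s,0,f_\ell(0)\rangle)$.
- To *advance* level $\ell$, increase $x_\ell$ by 1 and release $a_\ell(\langle t_\ell,x_\ell,f_\ell(x_\ell)\rangle)$.

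At stage 0 all levels are restarted. At stage $s>0$, level $\ell$ *needs attention* if either of the following holds:

(a) $m(t_\ell,s)<\ell/(k+1)$.

(b) There is a $g\in\Gamma(t_\ell)$ such that, for every $x\le x_\ell$, $\psi_{\ell,t_\ell,g}(x)$ halts within $s$ steps with value $f_\ell(x)$.

The least level needing attention, if any, *acts*. It is restarted if (a) holds and advanced otherwise. In either case all greater levels are restarted.

Each stage ends by defining $T(s)$. If $s=\langle\ell,i,u\rangle$, the element $a_\ell(i)$ has been released, and its computation halts within $u$ steps, put $T(s)=a_\ell(i)$. Otherwise put $T(s)=a_1(0)$.

The range $L$ of $T$ is exactly the set of released elements. All searches within a stage are bounded, so $T$ is primitive recursive in $f_1,\dots,f_k$. Stage $s$ consults these functions only at arguments $\le s$.

Say that a level *runs forever* if it is restarted finitely often and advanced infinitely often.

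LEMMA I.1. (i) *If level $\ell$ runs forever with final start $t$, then $f_\ell=\psi_{\ell,t,g}$ for some $g\in\Gamma(t)$.*

(ii) *If no level runs forever, then $L\in C$, and $G$ covers $L$ from $T$ with probability at most $1/(k+1)$.*

PROOF. (i) Since $\Gamma(t)$ is finite, one of its members satisfies (b) for arbitrarily large positions.

(ii) Let $r$ be the greatest number in $\{0,\dots,k\}$ such that levels $1,\dots,r$ act only finitely often. These levels release finitely many elements.

If $r<k$, then level $r+1$ acts infinitely often. It does not run forever, so it is restarted infinitely often, and eventually only through its own condition (a). Hence $m(t)<(r+1)/(k+1)$ for arbitrarily large $t$, and

$$c\le\frac{r+1}{k+1}.\tag{I.1}$$

This inequality is trivial if $r=k$. Each level $\ell>r$ is restarted infinitely often and so releases all of $A_\ell$. Thus $L\in C$. If $r=0$, (I.1) finishes the proof.

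Suppose $r\ge1$, and let $t$ and $x_r$ be the final start and position of level $r$. This level needs attention only finitely often, because whenever it does some level $\le r$ acts. From (a),

$$m(t)\ge\frac r{k+1}.\tag{I.2}$$

An element $a_r(\langle t,x,y\rangle)$ belongs to $L$ if and only if $x\le x_r$ and $y=f_r(x)$. Indeed, the initial blocks released by level $r$ have indices at most $t$, and its earlier markers have a different first coordinate. So if some $g\in\Gamma(t)$ generated $L$, we would have $\psi_{r,t,g}(x)=f_r(x)$ for all $x\le x_r$. Then (b) would hold at all large stages, which is impossible.

Consequently every run with no new guess after time $t$ fails to cover $L$. These runs are among those with finitely many different guesses. The probability of covering is therefore at most $c-m(t)$, which is at most $1/(k+1)$ by (I.1) and (I.2). Q.E.D.

THEOREM I.2. *Let $\mathcal T$ be closed. Suppose a learner covers every member of a tower of height $k$, from every $\mathcal T$-text, with probability greater than $1/(k+1)$. Then $n(\mathcal T)\le k$.*

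PROOF. Define learners of functions $M_1,\dots,M_k$, using the amalgamation of programs found in Case and Smith (1983). Given $f(0),\dots,f(s)$, the learner $M_\ell$ carries out the construction through stage $s$ with $f_1=\dots=f_k=f$. Let $\Delta$ consist of those $g\in\Gamma(t_\ell)$ for which no computation $\psi_{\ell,t_\ell,g}(x)$ with $x\le s$ halts within $s$ steps with a value other than $f(x)$. The learner guesses a program, depending only on $(\ell,t_\ell,\Delta)$, which runs the functions $\psi_{\ell,t_\ell,g}$ for $g\in\Delta$ in parallel and returns the first answer.

If $f\in\mathcal T$, then $T\in\mathcal T$. By Lemma I.1(ii), some level $\ell$ runs forever. Then $t_\ell$ and $\Delta$ are eventually constant. No function in the final set ever gives a wrong value, and by Lemma I.1(i) one of them is $f$. So $M_\ell$ identifies $f$. Q.E.D.

THEOREM I.3. *Let $\mathcal T$ be closed, with team number $n$.*

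(i) *For a tower of height $k$, the best probability is $\max\{1/(k+1),1/n\}$.*

(ii) *For the finite languages together with one infinite language, it is $\max\{1/2,1/n\}$.*

(iii) *For every class containing the regular languages, it is $1/n$.*

*These values are attained, and they are the same for covering as for identification.*

PROOF. If $n$ is finite, choose one member of a successful team uniformly at random and copy its guesses. A program for the text is a generator for its range, so every language is identified with probability at least $1/n$.

For a tower, one may instead choose $r\in\{0,\dots,k\}$ uniformly. Let $F$ be the set of observed elements so far enumerated into $A_1\cup\dots\cup A_r$. Guess a generator for $F\cup A_{r+1}\cup\dots\cup A_k$ which depends only on $r$ and $F$. One choice of $r$ succeeds. In case (ii), choose at random between always guessing the infinite language and always guessing the set of observed elements.

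For the upper bounds, let $p>0$ be the supremum of the guaranteed probabilities of covering. Let $j\ge1$ be least such that $p>1/(j+1)$, so that $p\le1/j$. If the class contains a tower of height $j$, Theorem I.2 gives $n\le j$, and hence $p\le1/n$.

This always applies in case (iii), and it applies in case (ii) if $p>1/2$. It applies in case (i) if $p>1/(k+1)$, for then $j\le k$, and the tower on the last $j$ sets is a subclass. Q.E.D.

THEOREM I.4. *Using primitive recursive text and testers, a tower of height $k$ IS NOT covered with any guaranteed probability greater than $1/(k+1)$.*

PROOF. Remove the functions, positions, markers, and condition (b) from the construction. A restart still releases $a_\ell(0),\dots,a_\ell(s)$. For each $\ell$ and $g$, fix a search for an $i$ such that machine $g$ rejects $a_\ell(i)$. At stage $s$, for each $\ell$ and each $g\in\Gamma(t_\ell)$ whose search halts within $s$ steps, release the element it finds. This release does not count as acting. The resulting text is primitive recursive.

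Define $r$ as in Lemma I.1. Each level $\le r$ considers finitely many machines and so releases finitely many elements. Thus $L\in C$ and (I.1) holds, as does (I.2) when $r\ge1$. In that case $L\cap A_r$ is finite, so the search for any tester of $L$ at level $r$ halts. Were that tester in $\Gamma(t_r)$, an element which it rejects would be released. Hence $\Gamma(t_r)$ contains no tester for $L$, and the bound follows as before. Q.E.D.

This gives the upper bounds in the last column of Table I. The positive entries in that column are attained by guessing the set of observed elements, or by the random choice used in Theorem I.3(ii).

A *predictor* is a total recursive map $P$ from binary strings to bits. A binary sequence $z$ *obeys* $P$ if $z(x)=P(z|x)$ for all but finitely many $x$. The following two facts go back to Bārzdiņš and Freivalds (1972).

- The sequences obeying some member of a uniformly recursive list of predictors form an enumerable class. Each is computed from its predictor and a finite initial segment.
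- All members of a uniformly recursive list $z_0,z_1,\dots$ of binary sequences obey a single predictor. At argument $x$, it follows the first of $z_0,\dots,z_x$ which agrees with the data, and predicts 0 if there is none.

LEMMA I.5. *A closed class $\mathcal T$ is enumerable if its binary members form an enumerable class.*

PROOF. Let the binary members occur in the uniformly recursive list $z_0,z_1,\dots$ and obey $P$. Let $d(x)$ be the greatest running time of $P$ on strings of length $x$.

Given $f\in\mathcal T$, put $z(x)=1-P(z|x)$ if this computation halts within $f(x)$ steps, and $z(x)=0$ otherwise. Then $z\in\mathcal T$, so $z$ obeys $P$. Hence $f(x)<d(x)$ for all but finitely many $x$.

The characteristic function of the graph of $f$ also belongs to $\mathcal T$, so it is some $z_i$. For a suitable constant $e$, therefore, $f(x)$ is the least $y\le d(x)+e$ with $z_i(\langle x,y\rangle)=1$. With default value 0, this expression defines a uniformly recursive family of total functions indexed by $(i,e)$. Q.E.D.

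An enumerable class has team number 1, by identification by enumeration. In the following converse, the case of team number 1 is the theorem of Ott and Stephan (2002).

THEOREM I.6. *Let $\mathcal T$ be closed, with finite team number $k$. If $k=1$, or if $\mathcal T$ is jointly closed, then $\mathcal T$ IS enumerable.*

PROOF. All members of $\mathcal T$ are recursive. By Theorem I.3, some learner $G$ identifies every language from $\mathcal T$-text with probability at least $1/k$. Apply the construction to $G$ and a tower of height $k$. If $f_1,\dots,f_k\in\mathcal T$, either hypothesis gives $T\in\mathcal T$. Lemma I.1(ii) then yields:

$$\text{For all } f_1,\dots,f_k\in\mathcal T,\ \text{some level runs forever.}\tag{I.3}$$

Suppose $\mathcal T$ is not enumerable. We choose binary members $f_k,f_{k-1},\dots,f_1$ of $\mathcal T$, in that order. The choice of $f_\ell$ will ensure that level $\ell$ does not run forever, whatever binary sequences are used as $f_1,\dots,f_{\ell-1}$. When all have been chosen, (I.3) is contradicted.

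Assume that $f_{\ell+1},\dots,f_k$ have been chosen. Let $h$ be a finite description of $\ell-1$ eventually zero binary sequences, and let $t$ be a number. For a nonempty binary string $w$, run the construction on

$$h,\quad w0^\infty,\quad f_{\ell+1},\dots,f_k.$$

Say that $w$ *passes* $(h,t)$ if at some stage $t_\ell=t$ and $x_\ell=|w|$.

*Passing is decidable, uniformly in $h$, $t$, and $w$.* The run is effective, because the fixed functions are recursive. Follow it until $w$ passes, or until a stage $s\ge t$ ends with $t_\ell\ne t$, after which passing is impossible. Suppose neither happens. Then no level less than $\ell$ acts after stage $t$, and level $\ell$ never reaches position $|w|$ after that stage. So no level $\le\ell$ runs forever. No greater level does either, by the earlier choices. All the functions used belong to $\mathcal T$, and this contradicts (I.3).

Let $P_{h,t}(w)=1$ if $w1$ passes $(h,t)$, and $P_{h,t}(w)=0$ otherwise. This is a uniformly recursive list of predictors.

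*If level $\ell$ runs forever with binary $f_1,\dots,f_{\ell-1}$ and binary $f_\ell=z$, then $z$ obeys some $P_{h,t}$.* Let $t$ be the final start of level $\ell$. The lesser levels act finitely often and consult finitely many values. Their functions can therefore be replaced by some $h$ without changing the run.

Let $x\ge t$. The string $z|(x+1)$ passes $(h,t)$, because its run agrees with the run on $z$ until level $\ell$ reaches position $x+1$.

Now suppose that the string $w$ consisting of $z|x$ followed by $1-z(x)$ also passes. Its run produces the same $T|t$, and hence the same $\Gamma(t)$. By (b), some $\psi_{\ell,t,g}$ with $g\in\Gamma(t)$ extends $w$. This function agrees with $z$ below $x$ and differs from it at $x$. Each $g$ can do so for at most one $x$, and $\Gamma(t)$ is finite. So for all but finitely many $x$ only the correct extension of $z|x$ passes, and $z$ obeys $P_{h,t}$.

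The sequences obeying some $P_{h,t}$ form an enumerable class. By Lemma I.5, $\mathcal T$ has a binary member outside this class. Take it as $f_\ell$. Q.E.D.

The next proof combines diagonalization against teams, in the manner of Smith (1982), with the use of recursive trees, as in Ott and Stephan (2002).

THEOREM I.7. *For every positive integer $n$ there is a closed class with team number exactly $n$.*

PROOF. Fix an effective list of the primitive recursive learners of functions. For a finite set $E$ of entries in this list and a binary string $\sigma$, define a tree $S(E,\sigma)$ of *rank* $|E|$. It has a nonempty layer of strings at each length $m\ge|\sigma|$, and its first layer is $\{\sigma\}$.

If $E$ is empty, the tree consists of the single path $\sigma0^\infty$. Otherwise keep a *base* $\beta$, initially $\sigma$, and a *target* $M$, initially the first member of $E$. To form the next layer, of length $m>|\beta|$, let $X$ be the union of the layers of that length in

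$$S(E\setminus\{M\},\beta0)\quad\text{and}\quad S(E\setminus\{M\},\beta1).$$

If some $\tau\in X$ has $M(\tau)\ne M(\beta)$, the layer consists of the least such $\tau$. This string becomes the base, and the next member of $E$, cyclically, becomes the target. Otherwise the layer is $X$. By induction on rank, the layers are uniformly computable, and each string extends one in the preceding layer.

A tree of positive rank is of one of two kinds.

*Case I.* The base changes infinitely often. Then the union of the bases is the only path, and every member of $E$ changes its guess infinitely often on it.

*Case II.* There are a final base $\beta$ and a final target $M$. Then the paths are exactly those of the two displayed trees, and $M$ converges to $M(\beta)$ on all of them.

It follows by induction that $S(E,\sigma)$ has a path which no member of $E$ identifies. In Case II, each of the two subtrees has a path which defeats $E\setminus\{M\}$. These paths differ, so $M$ fails on at least one.

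Let $\mathcal T$ consist of all functions primitive recursive in a path of a tree of rank less than $n$. It is closed, and we have just shown that $n-1$ learners do not suffice.

For $0\le j<n$, let the learner $N_j$ list the pairs $(\Phi,S)$ in which $\Phi$ is a primitive recursive operator and $S$ has rank $j$. On input $f$, it discards a pair upon finding a layer of $S$ each of whose strings already forces $\Phi$ to disagree with $f$. By König's lemma, a pair is eventually discarded if and only if no path $A$ of $S$ satisfies $\Phi^A=f$. For the first pair not yet discarded, $N_j$ guesses the program which applies $\Phi$ to the union of the bases, or to the single path if $j=0$.

Given $f\in\mathcal T$, take the least $j$ for which some pair survives. Then $N_j$ converges to the program of a surviving pair. Its tree cannot be in Case II, since a pair of rank $j-1$ would then survive. So the program computes $f$. Q.E.D.

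THEOREM I.8. *Let $\mathcal T$ be closed and not enumerable. Let $C=\{L_0,L_1,\dots\}$, where the relations $x\in L_i$ and $L_i\subseteq L_j$ are decidable. If a deterministic learner identifies $C$ from $\mathcal T$-text, using any naming relation, then $C$ IS identifiable from arbitrary text using testers.*

PROOF. Following Angluin (1980), call a finite $F\subseteq L$ a *tell-tale* for $L$ if no member of $C$ contains $F$ and is properly contained in $L$.

Suppose every member has a tell-tale. At time $t$, consider those of $L_0,\dots,L_t$ which contain the data, and guess a tester for the first which is minimal under inclusion. The presented language $L$ is always minimal once its tell-tale has appeared. Each language listed before the first occurrence of $L$ either omits an element of $L$ or properly contains $L$, and is eventually ruled out. So $C$ is identified from arbitrary text.

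Suppose instead that $L=L_{i_1}$ has no tell-tale, and let $G$ be the given learner. Fix $a\in L$. Put $R_i(\langle x,u\rangle)=x$ if the decision procedure confirms $x\in L_i$ within $u$ steps, and $R_i(\langle x,u\rangle)=a$ otherwise. This is primitive recursive in both arguments, and $R_i$ is a text for $L_i$ whenever $a\in L_i$.

For a finite sequence $\sigma$ from $L$ which contains $a$, perform two searches.

First find an $i_0$ such that $L_{i_0}$ contains the elements of $\sigma$ and is properly contained in $L$. If this takes $u$ steps, let $\sigma'=\sigma a^u$.

The concatenations $\sigma'R_{i_0}$ and $\sigma'R_{i_1}$ are primitive recursive texts for different members of $C$. So a second search finds a bit $b=b(\sigma)$ and a number $m$ such that

$$G\bigl(\sigma'\,(R_{i_b}|m)\bigr)\ne G(\sigma').$$

Let this search take $v$ steps, arranged so that $v\ge m$.

For a binary sequence $z$, define $\sigma_0=(a)$ and

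$$\sigma_{x+1}=\sigma_x'\ \bigl(R_{i_{z(x)}}|v\bigr)\ R_{i_1}(x),$$

where $i_0$ and $v$ are those belonging to $\sigma_x$. The union of these sequences is a text for $L$. It is primitive recursive in $z$, because one item is emitted for each step of the current search, and the item does not depend on the outcome of that search.

If $z(x)=b(\sigma_x)$, then $G$ changes its guess between $\sigma_x$ and $\sigma_{x+1}$. For $z\in\mathcal T$ this can happen only finitely often. Since $\sigma_x$ is computable from $z|x$, every binary member of $\mathcal T$ obeys the predictor $z|x\mapsto1-b(\sigma_x)$. By Lemma I.5, $\mathcal T$ is enumerable, contrary to hypothesis. Q.E.D.

## APPENDIX II

### TERMINOLOGY

A function is *primitive recursive in* $f_1,\dots,f_k$ if it is obtained from these and the usual initial functions by composition and primitive recursion. Such a definition, with one function left as a variable, is a *primitive recursive operator* $\Phi$, and $\Phi^f$ is the result of applying it to $f$. The operators can be effectively listed. Each takes total functions to total functions, and each value $\Phi^f(x)$ is computed from finitely many values of $f$. The notation $\langle x,y\rangle$ refers to the usual pairing bijection.

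An algorithm *identifies the function* $f$ if, when it is shown $f(0),f(1),\dots$, its guesses converge to one program for $f$. This is Gold's identification of time functions.

An infinite binary sequence $A$ is *1-generic* if, for every r.e. set of binary strings, some initial segment of $A$ either belongs to the set or has no extension in it. Such sequences exist by the Baire category theorem, and none is recursive.
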